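# Detours or Dice: Tight Bounds for Derandomizing Local Self-Adjusting Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-adjusting tree stores $n$ items in the constant-capacity nodes of a fixed binary tree and moves them to follow the demand. SeedTree uses randomness to combine a constant competitive ratio with local, greedy routing, and leaves the deterministic case open. We settle this case. Suppose that forwarding tables have $b$ bits, with $b$ at least a large constant times $\log n$, and that routes have stretch at most $1+\varepsilon$, with $0\le\varepsilon\le1$. Then the best deterministic competitive ratio is
$$\Theta\big(1+\min\{1/\varepsilon,\ \log n/\log b\}\big).$$
Thus deterministic greedy routing is incompatible with dynamic optimality unless tables have polynomial size. In contrast, every constant stretch above one admits a dynamically optimal, deterministic and decentralized tree with $O(\log n)$-bit tables and packet headers.

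We prove two further tight bounds for greedy routing. With $\rho$ random bits and $b\ge\log^2 n$, the best ratio is $\Theta(1+\log n/(2^\rho\log b))$. If up to $n$ items with $w$-bit names arrive online and $b\ge w\ge2\log n$, the best deterministic amortized cost is $\Theta(\min\{w,\ \log n+\log^2n/\log b\})$. The greedy upper bounds use non-explicit forwarding rules and a central coordinator. All lower bounds hold even with these resources.

## I. Introduction

We ask whether a self-adjusting tree needs randomness in order to be both efficient and locally routable. Requests enter a fixed binary tree at its root and travel to the node that holds the requested item. An online algorithm can move items to shorten later requests, and pays for each move. It is *dynamically optimal* if its cost is within a constant factor of the offline optimum. Such trees are building blocks of demand-aware networks [4].

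Dynamic optimality was first achieved with a global map of the item positions, and in that setting it can be achieved deterministically [2], [3]. Pourdamghani, Avin, Sama and Schmid [1] removed the map. Their SeedTree gives each item a random address and keeps the item on the path which that address spells. They left deterministic variants open.

It is easy to defeat a fixed, known set of addresses. However, a deterministic algorithm can also keep forwarding tables, record exceptions, and replace its hash functions when they are attacked. The question is whether any such method works.

Our main contribution is a tight answer, up to constant factors. With $b$-bit tables, where $b$ is at least a large constant times $\log n$, and stretch $1+\varepsilon\le2$, the optimal deterministic ratio is $\Theta(1+\min\{1/\varepsilon,\log n/\log b\})$ (Theorem 3). For greedy routing and polylogarithmic tables this is $\Theta(\log n/\log\log n)$, hardly better than never adjusting the tree. For constant $\varepsilon>0$ it is a constant, attained by an explicit decentralized algorithm, *TierTree*, which uses a writable $O(\log n)$-bit header (Theorem 1).

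We also determine how much randomness greedy routing needs (Theorem 2). For $b\ge\log^2n$, each random bit halves the optimal ratio until it becomes constant. For polylogarithmic tables, this happens at $\log\log n-\log\log\log n\pm O(1)$ bits in total.

Finally, we let items arrive online, as virtual machines do (Theorem 4). Random addresses then give expected cost $O(\log n)$ per operation. We show that deterministic greedy trees cannot match even this demand-oblivious guarantee. For example, with names and tables of $\log^2n$ bits, their optimal amortized cost is $\Theta(\log^2n/\log\log n)$. Related lower bounds are known for order-preserving placements [12], [13]. Ours applies to every forwarding rule.

After presenting the model in §II, we describe TierTree in §III and study random bits in §IV. We prove the deterministic tradeoff in §V and treat arrivals in §VI. Related work and open questions follow in §VII and §VIII.

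## II. Model and Preliminaries

**Items and nodes.** As in [1], arbitrarily many nodes are available. We identify them with binary strings, the root being the empty string. Each node holds at most $c$ items, for a constant $c\ge1$. Until §VI, the item set is $V=\{0,\dots,n-1\}$. We write $\operatorname{level}(v)$ for the depth of the node holding $v$. Logarithms are binary, $n$ is sufficiently large, and $\ell=\lceil\log n\rceil$.

Each node also has a *table* of $b$ bits. The *state* of a node consists of its table and its items, and takes $B=b+c\lceil\log(n+1)\rceil$ bits.

**Local routing.** A packet for $v$ starts at the root and walks along edges until it reaches the node holding $v$. Its next hop is a fixed, arbitrary function of $v$ and of the nodes and states it has seen so far. It may therefore carry a header. It does not modify states.

**Definition 1 (Stretch).** An algorithm has *stretch* $1+\varepsilon$ if, in every configuration it reaches between requests, the route of every item $v$ has length at most $(1+\varepsilon)\operatorname{level}(v)$. It is *greedy* if $\varepsilon=0$.

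SeedTree is greedy and uses no tables.

**Costs and competitive ratio.** A request costs one plus the length of its route; the extra unit follows [3]. Afterwards, the algorithm may move items, at cost one per item and edge. As in [1], an item in transit may pass through full nodes. Computation and table updates are free. The offline optimum $OPT$ has no routing constraints and pays $1+\operatorname{level}(v)$ for a request to $v$.

**Definition 2 (Competitive ratio).** $ALG$ is $\alpha$-*competitive* if $E[C_{ALG}(\sigma)]\le\alpha\,C_{OPT}(\sigma)+\beta$ for every request sequence $\sigma$, where $\beta$ does not depend on $\sigma$.

An algorithm with $\rho$ *random bits* is a uniform mixture of $2^\rho$ deterministic algorithms.

TierTree meets a stricter standard. We call an algorithm *decentralized* if all its memory is in the node states, and it reconfigures by means of a single $O(\log n)$-bit control message, each hop of which also costs one.

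**Sampling.** Write $\mu_X(T)=|X\cap T|/|X|$. We use a standard fact about random samples [5].

**Lemma 1.** Let $\mathcal T$ be a finite family of sets, and let $r$ be an integer with $\delta^{-2}\log(2|\mathcal T|)\le r\le|X|$. Some $R\subseteq X$ of size $r$ satisfies $\mu_R(T)\ge\mu_X(T)-\delta$ for all $T\in\mathcal T$.

*Proof.* By Hoeffding's inequality for sampling without replacement, a uniformly random $R$ fails for a given $T$ with probability at most $e^{-2\delta^2r}$. Take a union bound. ∎

## III. Online TierTree

Our competitive algorithms share one scheme. It combines the doubly exponential sizes of Iacono's working-set structure [6] with flush-when-full paging [7].

Let $h_1\ge2\log c+4$ be a power of two, and let $h_{i+1}=2h_i$. Unless stated otherwise, $h_1$ is the smallest such power. We maintain sets
$$S_1\subseteq\dots\subseteq S_k\subseteq S_{k+1}=V,$$
of which the first $k$ are initially empty. Each item of $S_i$ has a reserved node, its *$i$-slot*, and all slots are distinct. The $(k+1)$-slot is permanent and is called the *home*. The *tier* of $v$ is the least $i$ with $v\in S_i$, and $v$ is stored in the slot of its tier.

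> **Algorithm 1.** On a request to an item $v$ of tier $j$:
> 1. For each $i<j$, add $v$ to $S_i$ and reserve an $i$-slot for it.
> 2. Move $v$ to its 1-slot.
> 3. If $|S_i|=2^{h_i}$ for some $i\le k$, take the largest such $i$ and perform an *$i$-flush*: move all items of $S_i$ to their $(i+1)$-slots, then empty $S_1,\dots,S_i$ and release their slots.

TierTree equips each set $S_i$, $i\le k$, with a directory that packets consult on a short detour.

**Theorem 1.** For $0<\varepsilon\le1$, TierTree is deterministic, decentralized and $O(1/\varepsilon)$-competitive, and has stretch $1+\varepsilon$. It uses $O(\log n)$-bit tables and headers, at most one item per node, and only nodes of depth at most $\ell+1$.

We first analyze the scheme in general.

**Lemma 2.** Let $p_1\le\dots\le p_{k+1}$. Suppose that a request of tier $j$ costs $O(p_j)$, excluding flushes, and that an $i$-flush costs $O(2^{h_i}p_{i+1})$. These costs may be amortized or expected. Then Algorithm 1 is $O(p_1+\pi)$-competitive, where $\pi=\max_{i\le k}p_{i+1}/h_i$.

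*Proof.* The sets $S_i$ depend only on $\sigma$. Let $F_i$ be the number of $i$-flushes. The set $S_i$ receives at most $2^{h_i}(1+\sum_{j\ge i}F_j)$ additions, and every request of tier $i+1$ causes one of them. Since $h_i2^{h_i}$ grows at least geometrically, the total cost is
$$O\Big(p_1|\sigma|+\pi\sum_{i\le k}(F_i+1)h_i2^{h_i}\Big).$$

Clearly $C_{OPT}\ge|\sigma|$. Each $i$-flush ends an interval, starting when $S_i$ was last emptied, in which $2^{h_i}$ distinct items are requested. For fixed $i$ these intervals are disjoint.

At the start of such an interval, $OPT$ has at most $c2^{h_i/2}\le2^{h_i}/2$ items at levels less than $h_i/2$. Take any other requested item and any integer $d\in(h_i/4,h_i/2]$. During the interval, either this item or its request crosses an edge between depths $d-1$ and $d$. These ranges of $d$ are disjoint for different $i$. Hence $C_{OPT}\ge\sum_iF_ih_i2^{h_i}/8$. ∎

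A pointer-based search tree would be too slow as a directory, because following one pointer can take $\Theta(h)$ hops. We instead combine bucketing with partial rebuilding [8].

**Lemma 3.** Let $4\le h\le\ell$. A subtree of height $O(h)$ with $O(\log n)$-bit tables can maintain up to $2^h$ records, each consisting of an item name and $O(\log n)$ further bits. Using an $O(\log n)$-bit message, a lookup takes $O(h)$ read-only hops, and an insertion takes $O(h)$ amortized hops. Listing or erasing all records takes $O(h2^h)$ hops.

*Proof.* We use three areas of height $O(h)$: buckets, an index and scratch space. Any node with a known address is reachable in $O(h)$ hops.

Records are partitioned by ranges of names into consecutively numbered buckets of fewer than $2h$ records. A bucket occupies its own subtree of $O(h)$ nodes, with one record per node, so it can be scanned in $O(h)$ hops.

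The index is a binary search tree on the left endpoints of the ranges. Each entry stores its bucket number and its subtree size. The children of an entry are stored in the physical children of its node. A lookup descends the index and scans one bucket.

A bucket that reaches $2h$ records is split at its median, in $O(h^2)$ hops, and a new endpoint is inserted into the index. Thus $r$ insertions cause at most $r/h$ splits.

After an index insertion, find the highest entry, if any, for which one child holds more than two thirds of its subtree. Rebuild that subtree with perfect balance. This keeps the height $O(h)$. Rebuilding $m$ entries takes $O(mh)$ hops, by copying them in order to the scratch space and back. It is preceded by $\Omega(m)$ insertions into that subtree since it was last balanced. Each index insertion enters $O(h)$ subtrees, so its amortized cost is $O(h^2)$. This is $O(h)$ per record.

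Listing and erasing take $O(h)$ hops per occupied node. ∎

*Proof of Theorem 1.* The home of $v$ is the node $0v$, with $v$ written in $\ell$ bits. Directory $i$ is located below the node $1^i00$. It stores $|S_i|$ and maps each item of $S_i$ to its $i$-slot.

The $h_i$ grow geometrically. So there is a constant $\gamma$ such that consulting directories $1,\dots,i$ and returning to the root takes at most $\gamma h_i$ hops. We choose $\gamma$ so that also $\gamma h_i\ge h_i+i+2$ and directory $i$ lies within depth $\gamma h_i$.

The $i$-slots are $2^{h_i}$ fixed nodes at depth $\lceil\gamma h_i/\varepsilon\rceil$ below $1^i01$, handed out in order. Let $k$ be the largest index with $\gamma h_k/\varepsilon\le\ell$. If there is none, then $\ell=O(1/\varepsilon)$, and we leave all items at home.

A packet consults the directories in order until it finds a record for its item. It then returns to the root and descends to the recorded slot, or to the home if there is no record. By the choice of depths, the detour is at most $\varepsilon$ times the level of the item.

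A request of tier $j$ uses only the directories up to $j$. An $i$-flush lists $S_i$, looks up the old and new slot of each item, moves the items, and erases directories $1,\dots,i$. Since $\ell<\gamma h_{k+1}/\varepsilon$, Lemma 2 applies with $p_i=h_i/\varepsilon$ for all $i\le k+1$, with control hops included. The ratio is $O(1/\varepsilon)$. ∎

## IV. Greedy Routing with Few Random Bits

We now forbid detours and count random bits.

**Theorem 2.** For $b\ge\log^2n$ and every integer $\rho\ge0$, the optimal competitive ratio of a greedy algorithm with $\rho$ random bits is
$$\Theta\Big(1+\frac{\log n}{2^\rho\log b}\Big).$$
The upper bound uses depth $O(\log n)$, fixed non-explicit addresses and central coordination.

Put $D=2^\rho$. For the upper bound we may assume $D\le\log n$, by ignoring surplus bits. For each seed $j\in\{1,\dots,D\}$, item $v$ gets an infinite binary address $a_j(v)$.

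For $v\notin R$, let $\lambda_j(v,R)$ be the length of the longest prefix that $a_j(v)$ shares with some $a_j(u)$, $u\in R$. It is zero if $R$ is empty. Let $\lambda(v,R)$ be its average over $j$. Note that
$$\lambda(v,R\cup R')\le\lambda(v,R)+\lambda(v,R').\tag{1}$$

**Lemma 4.** Let $\theta(r)=2\log(4r)+4\ell/D$. The addresses can be chosen so that:

1. for each seed, their prefixes of length $3\ell$ are distinct;
2. every sequence $v_1,\dots,v_r$ of distinct items satisfies $\sum_t\lambda(v_t,\{v_1,\dots,v_{t-1}\})\le r\theta(r)$.

*Proof.* Choose all bits uniformly and independently. Property 1 fails with probability at most $D/n$.

Fix a sequence, and reveal its $rD$ addresses in order. Conditioned on the past, $Z=\lambda_j(v_t,\{v_1,\dots,v_{t-1}\})$ satisfies $\Pr[Z\ge z]\le r2^{-z}$. Hence $E[2^{Z/2}]\le4r$. By Markov's inequality, the sum of these $rD$ variables exceeds $rD\theta(r)$ with probability at most
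$$(4r)^{rD}2^{-rD\theta(r)/2}\le n^{-2r}.$$
There are at most $n^r$ sequences of length $r$. So property 2 fails with probability at most $1/(n-1)$. ∎

Giving each item the first free node on its path is not enough, because an adversary can first block all $D$ paths of an item. We therefore reserve space early for endangered items. This idea comes from online routing in expanders [9], [10].

**Lemma 5.** Let at most $2^h$ items be presented online, and put $\theta=\theta(2^{h+1})$. One can maintain an append-only list containing all presented items, such that every listed item $v$ satisfies $\lambda(v,P_v)\le4\theta$. Here $P_v$ is the set of items before $v$ in the list.

*Proof.* We keep the set $R$ of listed items *closed*, meaning that $\lambda(v,R)\le2\theta$ for all $v\notin R$. When an item $x\notin R$ is presented, start with $R'=R\cup\{x\}$. While some $v\notin R'$ has $\lambda(v,R')>2\theta$, add it to $R'$ and call it *forced*.

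Fewer than $2^h$ items are ever forced. Otherwise, stop when the $2^h$-th one is added. At that point we have $r\le2^{h+1}$ items. In their order of addition, the sum in Lemma 4 exceeds $2\theta\cdot2^h\ge r\theta(r)$, a contradiction.

It remains to order $R'\setminus R$. Take any nonempty subset $Z$ of it, and apply Lemma 4 to an ordering of $Z$ and to its reverse. By (1), some $v\in Z$ has $\lambda(v,Z\setminus\{v\})\le2\theta$. Starting from $Z=R'\setminus R$, put such an item last and recurse on the rest. Append the items in the resulting order. As $R$ was closed, (1) gives $\lambda(v,P_v)\le4\theta$. ∎

*Proof of Theorem 2, upper bound.* Run Algorithm 1 with the largest $k$ such that $h_k\le\ell$. Under seed $j$, the home of $v$ is the prefix of $a_j(v)$ of length $4\ell+1$. Call a tier $i\le k$ *small* if $2^{h_i}\le b^{1/4}$, and *large* otherwise.

A small tier $i$ uses the nodes at depth $h_i$ as its slots. The root's table lists the positions of all items in small tiers, which takes $O(b^{1/4}\log n)\le b$ bits. A packet for such an item reads the position at the root. Every other packet follows $a_j(v)$.

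A large tier $i$ feeds the additions to $S_i$ into Lemma 5, restarting whenever $S_i$ is emptied. The $i$-slot of $v$ is the shortest prefix of $a_j(v)$ whose length exceeds $\lambda_j(v,P_v)$ and is an odd multiple of $h_i$. Its expected depth is $O(h_i+\ell/D)$.

This slot lies on the path of no earlier listed item, so slots within a tier are distinct. Different tiers use different depths, and only homes use odd depths. Hence all slots are distinct, and routing is greedy.

Lemma 2 applies with $p_i=h_i$ for small tiers, $p_i=h_i+\ell/D$ for large tiers, and $p_{k+1}=2\ell$. Tier 1 is small, and large tiers have $h_i>(\log b)/4$. The ratio is $O(1+\ell/(D\log b))$. ∎

*Proof of Theorem 2, lower bound.* We may assume that $\log n/(D\log b)$ exceeds a large constant. Then $B\le n^{1/8}$ and $D\le\log n$. We simulate all $D$ deterministic algorithms and build $\sigma$ in rounds, so $\sigma$ does not depend on the seed.

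Let $d=\lfloor\log n/(2D)\rfloor$. At the start of a round, at most $Dc2^d\le n/2$ items have level less than $d$ in some algorithm. Classify the other items by their $D$ ancestors at depth $d$. There are at most $\sqrt n$ classes. So we obtain nodes $s_1,\dots,s_D$ and a set $X$ of at least $\sqrt n/2$ items, such that algorithm $j$ stores all of $X$ in the subtree of $s_j$.

Under greedy routing, the set of items in the subtree of $s_j$ is determined by the states of its $d$ proper ancestors. Over all $j$, there are at most $D2^{Bd}$ such sets. Apply Lemma 1 to them with $\delta=1/4$. This gives $R\subseteq X$ of size $r=O(B\log n)$. The round consists of $\ell$ passes over $R$.

Suppose that algorithm $j$ has at least half of $R$ in the subtree of $s_j$ at the start of every pass. Each such item costs at least $d$ during the pass, counting its moves and its request. The round then costs at least $\ell rd/2$.

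Otherwise, at some time less than half of $R$ is in the subtree. By the choice of $R$, a quarter of $X$ has left it. This costs at least $\sqrt n/8\ge\ell rd/2$.

An offline algorithm keeps all items at depth $\ell+1$ in the left subtree. For each round it moves $R$ to depth $\lceil\log r\rceil+1$ in the right subtree, and afterwards back. It pays $O(\ell r\log r)=O(\ell r\log b)$ per round. Repeating rounds gives the ratio $\Omega(d/\log b)$. ∎

## V. The Deterministic Tradeoff

We can now state the main theorem, in which $1/0=\infty$.

**Theorem 3.** There is a constant $b_0$ such that, for $b\ge b_0\log n$ and $0\le\varepsilon\le1$, the optimal competitive ratio of a deterministic algorithm with stretch $1+\varepsilon$ is
$$\Theta\big(1+\min\{1/\varepsilon,\ \log n/\log b\}\big).$$

With detours, one sample no longer gives a tight lower bound, since the packet of a deep item can read many tables. We use a chain of samples instead. Each sample must have shorter routes than the previous one. This limits its detours, and in turn allows the next sample to be smaller.

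**Parameters.** Let $g_0$ be the largest power of two not exceeding $\log n$, and let $g_i=g_0/2^i$. Let $K\ge1$ be a power of two with
$$K\le\min\Big\{\frac1{16\varepsilon},\ \frac{g_0}{128\log B}\Big\}.\tag{2}$$
Put $k=\log(16K)$, $d=g_0/4$ and $r_i=g_i/32$. Then $g_k\ge8\log B$ and $Kg_k=g_0/16$.

**One round.** Choose a node $s_0$ at depth $d$ whose subtree holds the most items, and call this set of items $X_0$. Then $|X_0|\ge n^{3/4}-c$. For $1\le i\le k$, let $s_i$ be the ancestor $r_i$ levels above $s_{i-1}$. The depth of $s_k$ is at least $g_0/4-g_0/32>Kg_k$.

Let $N_i$ be the set of nodes within distance $r_i$ of the path from the root to $s_0$. In a given configuration, let $T_i$ be the set of items whose route reaches $s_i$ without first leaving $N_i$. This set is determined by the states of $N_i$. Hence the family $\mathcal T_i$ of its possible values satisfies
$$\log|\mathcal T_i|\le B(d+1)2^{r_i+1}.$$
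Since $g_i\ge8\log B$, we have
$$4k^2\log(2|\mathcal T_i|)=O(B^32^{g_i/32})\le2^{g_i/2}.$$
So for $i=0,\dots,k-1$, Lemma 1 gives a set $X_{i+1}\subseteq X_i$ of size $2^{g_{i+1}}$ with
$$\mu_{X_{i+1}}(T)\ge\mu_{X_i}(T)-\frac1{2k}\qquad\text{for all }T\in\mathcal T_i.\tag{3}$$

The *class* of an item is the largest $i$ such that $X_i$ contains it, or zero if there is none. An item of class $i$ is *slow* if its route is longer than $Kg_i$. The adversary requests slow items for as long as any exist. The round ends when there are none.

**Lemma 6.** If the round ends, at least half of $X_0$ has left the subtree of $s_0$.

*Proof.* Consider the final configuration. An item $v\in X_i$ has a route of length at most $Kg_i$, so $\operatorname{level}(v)\le Kg_i$. Visiting a node at distance $x$ from the root-to-$v$ path adds at least $2x$ hops. The route therefore stays within distance $\varepsilon Kg_i/2\le r_i$ of this path.

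Let $q_i$ be the fraction of $X_i$ stored in the subtree of $s_i$. If $v\in X_i$ is stored there, its route stays in $N_i$ until it first reaches $s_i$. Thus $\mu_{X_i}(T_i)\ge q_i$.

Now let $v\in X_{i+1}\cap T_i$. Its route visits $s_i$. So the lowest common ancestor of $s_i$ and the node of $v$ is at most $r_{i+1}$ levels above $s_i$. This means that $v$ is stored in the subtree of $s_{i+1}$. Thus $q_{i+1}\ge\mu_{X_{i+1}}(T_i)$.

By (3), $q_{i+1}\ge q_i-1/(2k)$. Moreover $q_k=0$, because $s_k$ has depth greater than $Kg_k$. It follows that $q_0\le1/2$. ∎

*Proof of Theorem 3.* For the lower bound, take the largest $K$ satisfying (2). If there is none, the claimed bound is a constant and holds trivially.

An offline algorithm keeps homes at depth $\ell+1$ in the left subtree. During a round, it stores the items of each class $i\ge1$ at depth $g_i+1$ in the right subtree. Setting this up and undoing it costs $O(|X_1|\ell)=O(\sqrt n\log n)$.

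A request of class $i$ costs this algorithm at most $3g_i$, and costs the online algorithm more than $Kg_i$. By Lemma 6, a completed round contains a request, and costs the online algorithm $\Omega(n^{3/4})$ in moves. This is more than $K$ times the offline moving cost. Whether there are infinitely many rounds or one round never ends, the ratio is at least $K/3$.

For the upper bound, Theorem 1 gives $O(1/\varepsilon)$. If $b\ge\log^2n$, Theorem 2 with $\rho=0$ gives $O(1+\log n/\log b)$.

If $b<\log^2n$, run Algorithm 1 with $k=1$, where $h_1$ is the largest power of two not exceeding $\frac12\log\log n$. The home of $v$ is its $\ell$-bit name. Its 1-slot is the first unreserved node on the path to its home. Routing is greedy and needs no tables. Lemma 2 applies with $p_1=\sqrt{\log n}$ and $p_2=\ell$, and gives $O(\log n/\log\log n)=O(\log n/\log b)$. ∎

## VI. Trees with Arriving Items

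The preceding lower bounds exploit the many unrequested items that must move when a forwarding rule changes. In this section the tree starts empty, and rerouting an absent name is free.

Names come from $U=\{0,1\}^w$. An operation either requests a stored item or inserts a new one, and there are at most $n$ insertions. A new item enters at the root, at cost one, and is then moved at the usual cost. The *amortized cost* of an algorithm is the supremum, over operation sequences, of its average cost per operation. A state now takes $B=b+c(w+1)$ bits.

**Theorem 4.** For $b\ge w\ge2\log n$, the optimal amortized cost of a deterministic greedy algorithm is
$$\Theta\big(\min\{w,\ \log n+\log^2n/\log b\}\big).$$
The upper bound uses non-explicit forwarding rules and central coordination.

The adversary makes the average item move at each of $\Omega(\log n/\log b)$ time scales. At one scale, it inserts a batch that represents a set of names, so that rerouting many of these names moves much of the batch.

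The difficulty is that this batch must itself consist of attacks at smaller scales. It therefore cannot be a random sample. We obtain a representative batch by multiplicative weights [11] instead.

**Lemma 7.** Let $\mathcal T$ be a finite family of sets, let $0<\delta<1$, and let $M\ge2\delta^{-2}\ln|\mathcal T|$. In each step $m=1,\dots,M$, an opponent names a nonempty finite set $W_m$, we choose $Y_m\subseteq W_m$, and the opponent replies with a nonempty $Q_m\subseteq Y_m$. There is a strategy with $|Y_m|\ge\delta|W_m|$ such that, for all $T\in\mathcal T$,
$$\frac1M\sum_m\mu_{Q_m}(T)\ge\frac1M\sum_m\mu_{W_m}(T)-2\delta.$$

*Proof.* Put $e_m(T)=\mu_{W_m}(T)-\mu_{Q_m}(T)\in[-1,1]$. In step $m$, give $T$ the weight $\exp(\delta\sum_{m'<m}e_{m'}(T))$. Let $f(x)$ be the weighted fraction of sets containing $x$, and let $\bar f$ be the mean of $f$ on $W_m$. Choose
$$Y_m=\{x\in W_m:f(x)\ge\bar f-\delta\}.$$
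If $\bar f\le\delta$, then $Y_m=W_m$. Otherwise $\bar f\le\mu_{W_m}(Y_m)+\bar f-\delta$. In both cases $|Y_m|\ge\delta|W_m|$.

Whatever the reply, the weighted mean of $e_m$ is at most $\delta$. By Hoeffding's lemma, the total weight grows by a factor of at most $\exp(\delta^2+\delta^2/2)$ per step. Hence every $T$ satisfies $\delta\sum_me_m(T)\le\ln|\mathcal T|+\frac32\delta^2M\le2\delta^2M$. ∎

**Setup.** A lower bound of $\Omega(\log n)$ follows by inserting $n$ items and repeatedly requesting a deepest one. We may therefore assume that $w\ge C\log n$ and $\log n\ge C\log b$, for a large constant $C$.

Let $H=\lfloor w/8\rfloor$. After every insertion, the adversary requests items of level greater than $H$ until none remains. Each such request costs more than $H$, so we are done if this never ends. From now on we observe the tree only at times when all levels are at most $H$.

Extend the forwarding rule, arbitrarily where necessary, so that every name moves to a child at each node that does not store it. Let $A_t(s)\subseteq U$ be the set of names whose route reaches $s$ at time $t$. We use three facts:

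- A stored item is in $A_t(s)$ exactly when it is stored in the subtree of $s$.
- All but at most $c$ names of $A_t(s)$ reach a child of $s$.
- $A_t(s)$ is determined by the states of the proper ancestors of $s$.

Let $\mathcal T$ consist of all sets $A$ and $A\setminus A'$, where $A$ and $A'$ are possible values of $A_t(s)$ for a node $s$ of depth at most $H+1$. Then $\log|\mathcal T|=O(B^2)$. Set
$$\delta=2^{-8},\qquad M=B^3,\qquad L=\Big\lfloor\frac{\log n}{20\log B}\Big\rfloor,\qquad n_j=\lceil\sqrt n\rceil B^{6j}.$$
Lemma 7 applies with these values. We also have $1\le L^2\le M$, $2n_L\le n$, and
$$n_j\ge3(L+1)(H+2)Mn_{j-1}.\tag{4}$$

To *sample* $r$ items from $X$ means to insert a set $Z\subseteq X$ of $r$ new names with
$$\mu_Z(T)\ge\mu_X(T)-\delta/32\qquad\text{for all }T\in\mathcal T.$$
This is possible whenever $|X|\ge n^2$ and $\sqrt n\le r\le n$. Indeed, we can remove the at most $n$ stored names from $X$ and apply Lemma 1 with error $\delta/64$.

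A pair $(X,s)$ is *broken* at time $t$ if $\mu_X(A_t(s))<7/8$.

**The adversary.** The procedure $\mathrm{Attack}_j(Y,s)$ is called at a time $t$ with $Y\subseteq A_t(s)$, and inserts only names from $Y$. For $j=0$, it inserts $n_0$ new names and succeeds.

For $j\ge1$, write $N=n_{j-1}$. The procedure keeps a stack of *frames* $(X,u,X^*,Q)$. Here $u$ is a node, $X^*\subseteq X$ are sets of names, and $Q$ is a set of stored items. Below, $t$ always denotes the current time.

> **Procedure $\mathrm{Attack}_j(Y,s)$.**
> 1. Sample a set $Q$ of $MN$ items from $Y$. Push the *base frame* $(Y,s,Y,Q)$.
> 2. Let $(X,u,X^*,Q)$ be the top frame. If $(X,u)$ is broken, then *fail* if this is the base frame, and otherwise discard the frame and repeat this line.
> 3. Open a new frame: choose a child $u'$ of $u$ that maximizes the size of $X'=X^*\cap A_t(u')$. Sample a *guard* $Z$ of $LN$ items from $X'$.
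> 4. Play the $M$ steps of Lemma 7. Step $m$ runs as follows.
>    - If $(X',u')$ is broken, discard the open frame and go to line 2.
>    - Otherwise let $W_m=X'\cap A_t(u')$, obtain $Y_m$ from the strategy, and call $\mathrm{Attack}_{j-1}(Y_m,u')$.
>    - If the call succeeds, the items it inserted form $Q_m$. If it fails, restart step $m$ with unchanged weights.
> 5. Let $X'^*$ consist of the names lying in at least half of $W_1,\dots,W_M$. Push $(X',u',X'^*,\bigcup_mQ_m)$ and go to line 2.
>
> The procedure stops and *succeeds* as soon as, at the end of a sample or a recursive call, it has inserted at least $n_j$ items in total.

Each sample or recursive call inserts between $1$ and $MN\le n_j$ items, by induction on $j$. So the procedure terminates, having inserted at most $2n_j$ items. The adversary runs $\mathrm{Attack}_L(U,\text{root})$. This call cannot fail, since every name reaches the root.

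**Lemma 8.** All frames have depth at most $H+1$, and all sets from which names are inserted have size at least $n^2$. Every pushed frame satisfies $|X^*|\ge\frac34|X|$ and
$$|T\cap X^*|\ge|X|/32\ \Longrightarrow\ |T\cap Q|\ge MN/128\qquad\text{for all }T\in\mathcal T.\tag{5}$$
In line 3, $|X'|\ge|X|/4$.

*Proof.* We use induction along the execution. A base frame satisfies (5) by sampling.

In line 5, every $W_m$ misses at most an eighth of $X'$. Markov's inequality gives $|X'^*|\ge\frac34|X'|$. If $|T\cap X'^*|\ge|X'|/32$, then the average of $\mu_{W_m}(T)$ is at least $1/64$. By Lemma 7, the average of $\mu_{Q_m}(T)$ is at least $1/128$. The sets $Q_m$ are disjoint and have size at least $N$, so (5) follows.

In line 3, $(X,u)$ is not broken, so $|X^*\cap A_t(u)|\ge\frac58|X|$. One child receives at least $(\frac58|X|-c)/2\ge|X|/4$ of these names.

Suppose that $u'$ has depth $H+1$. Once the guard is inserted, none of its items is in $A_t(u')$. Hence $\mu_{X'}(A_t(u'))\le\delta/32$, and the frame is discarded before any recursive call. This proves the depth bound.

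Finally, consider how a current set of names was derived from $U$. Each step to a child keeps at least a quarter of the names, and there are at most $H+1$ such steps over all recursion levels together. Each recursive call keeps at least a $\delta/2$ fraction. So the set has size at least $2^w4^{-(H+1)}(\delta/2)^L\ge n^2$. ∎

**Charges.** We charge certain items for leaving a subtree during a time interval $[t,t']$. In both cases below, put $T=A_t(u')\setminus A_{t'}(u')\in\mathcal T$.

(a) A frame on $(X',u')$ is opened at time $t$ and discarded at time $t'$, in line 2 or line 4. Let $(X,u,X^*,Q)$ be the frame from which it was opened. Then $|T\cap X^*|\ge|X'|/8\ge|X|/32$. We charge the items of $T\cap Q$. By (5), there are at least $MN/128$ of them.

(b) A recursive call on $(Y_m,u')$ starts at time $t$ and fails at time $t'$. Then $|T\cap X'|\ge|Y_m|/8\ge\frac7{64}\delta|X'|$. We charge the items of $T\cap Z$. By sampling, there are at least $\delta|Z|/16=2^{-12}LN$ of them.

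Every charged item was stored in the subtree of $u'$ at time $t$, and is outside it at time $t'$.

**Lemma 9.** The total moving cost is at least $\frac18\log n$ times the number of charges.

*Proof.* Each event charges at least $2^{-12}\sqrt n$ items. Only $O(n^{1/4})$ items fit within $\frac14\log n$ levels below $u'$. So at least half of the charged items travel at least $\frac14\log n$ edges during $[t,t']$.

It remains to show that the intervals charged to one item $x$ do not overlap. Only the calls that were running when $x$ was inserted can charge it, and there is at most one for each $j$. Within such a call, $x$ belongs to at most one of the sets $Q$ and $Z$.

The intervals charged to a set $Q$ are the lifetimes of the successive frames opened from its frame. The intervals charged to a guard are successive recursive calls. In both cases they do not overlap. They lie within the call of index $j$, and they start after the call of index $j-1$ that inserted $x$, if there is one, has returned. Hence intervals from different calls do not overlap either. ∎

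**Lemma 10.** Let $\kappa=2^{-14}$. A successful call of index $j\le L$ that inserts $m$ items makes at least $\kappa jm$ charges, including those of its recursive calls.

*Proof.* We use induction on $j$. The case $j=0$ is trivial. We divide the inserted items into groups.

*A failed recursive call* inserts at most $2N$ items. Rule (b) makes at least $4\kappa LN\ge\kappa(j+1)\cdot2N$ charges for it.

*A discarded frame* accounts for its $LN$ guard items and for the $q\le2MN$ items of its successful recursive calls. By induction, those calls make at least $\kappa(j-1)q$ charges. To reach $\kappa(j+1)$ charges per item, we need at most
$$2\kappa q+\kappa(j+1)LN\le6\kappa MN$$
more. Rule (a) supplies them.

*The remaining items* belong to the at most $H+2$ frames that are open or on the stack at the end. Each of these accounts for at most $3MN$ items. By (4), their total is at most $n_j/(L+1)\le m/(j+1)$.

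The number of charges is therefore at least $\kappa(j+1)\cdot\frac{j}{j+1}m=\kappa jm$. ∎

*Proof of Theorem 4.* By Lemmas 9 and 10, the moving cost is $\Omega(L\log n)=\Omega(\log^2n/\log b)$ per insertion. In addition, every request costs more than $H=\Omega(w)$. This proves the lower bound.

Storing each item at the node spelled by its name costs $O(w)$ per operation. For the other upper bound we use a weight-balanced B-tree [14]. Its splits come from an error-correcting code, a device also used in deterministic hashing [15].

By a Chernoff bound and a union bound, there are $O(w)$ Boolean *tests* on $U$ such that any two names are separated by at least $2/5$ of them. In any set of $m\ge2$ names, some test then separates at least $m(m-1)/5$ pairs. Each side of this test contains at least $m/5$ of the names.

Let $f=\min\{\lfloor\sqrt b\rfloor,n\}$. A *block* of rank $i$ has capacity $m_i=5f^i$. A block of rank zero is a path of five nodes. For $i\ge1$, the top node of a block stores a decision tree of tests. Its leaves point to distinct nodes $\lceil\log(7f)\rceil$ levels below, which are the top nodes of blocks of rank $i-1$.

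To build a block of rank $i\ge1$, split its items by such tests until each part has at most $\frac45m_{i-1}$ items, and build the parts recursively. When an insertion fills some blocks, take the highest one. Split its items by one test, add this test to the parent's decision tree, and build both parts anew. The root block has rank $\lceil\log n/\log f\rceil$ and never fills.

Every part created by a split has at least $\frac4{25}m_{i-1}$ items, so a block has at most $7f$ children. Its decision tree takes $O(f\log(wf))\le b$ bits. The total depth is $O(\log n)$, and routing is greedy.

A block is at most four fifths full when built. Splitting a block of rank $i$ costs $O(m_i\log n)$ and follows at least $m_i/5$ insertions into it. Each insertion thus pays $O(\log n)$ per rank, for a total of $O(\log n+\log^2n/\log b)$. ∎

## VII. Additional Related Work

Table I compares our results with the closest self-adjusting trees. The trees of [2], [3] are fully occupied, whereas SeedTree and our algorithms use spare capacity. Our proofs do not rely on the analyses in these papers.

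| Tree | Randomness | Routing | Ratio |
|---|---|---|---|
| Move-Half [2], Rotor-Push [3] | none | global map | $O(1)$ |
| SeedTree [1] | random addresses and fresh coins | greedy | $O(1)$ |
| TierTree | none | local with header, stretch $1+\varepsilon$ | $O(1/\varepsilon)$ |
| Best greedy tree, $b\ge\log^2n$ | $\rho$ bits | greedy | $\Theta(1+\log n/(2^\rho\log b))$ |

*Table I: Self-adjusting trees on a fixed set of items.*

Deterministic online labeling needs $\Omega(\log^2n)$ amortized relabelings with linearly many labels [12], and $\Omega(\log n)$ with polynomially many [13]. These bounds assume that the placement respects the order of the keys. Theorem 4 measures distance in a tree, and assumes only that the placement can be searched greedily with bounded tables.

Dietzfelbinger et al. [16] proved an $\Omega(\log n)$ bound for a class of deterministic hashing schemes. There, replacing a hash function is charged for all keys below it. We charge only for items that actually move, so an algorithm can try to reroute future items while sparing the stored ones. The representative batches of §VI prevent this. Sundar [17] studied multilevel hashing with $b$-bit cells and a charge for rerouting searches, and proved a bound of $\Omega(\log(\log n/\log b))$.

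Recently, Yingchareonthawornchai and Zuzic [18] showed that deterministic linear-space dictionaries need superconstant time in the cell-probe model. Hu et al. [19] raised this bound to $\Omega(\log\log n)$. The base case of [18] also uses the fact that a short description cannot single out a random sample. These results count probes to a random-access memory and do not imply our bounds on travel in a tree.

## VIII. Conclusion and Future Work

With tables of subpolynomial size, a self-adjusting tree cannot be deterministic, greedy and dynamically optimal at once. Relaxing either of the first two requirements slightly is enough: about $\log\log n$ random bits suffice, and so does any constant stretch above one. Both tradeoffs are tight up to constant factors.

Two questions remain open. TierTree writes to the packet header, and we do not know whether a deterministic tree can be dynamically optimal when forwarding depends only on the destination, the incoming edge and the node's state. It would also be useful to attain the bound of Theorem 2 with explicit addresses and decentralized control.
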